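\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\Z{{\mathbb Z}}
\def\R{{\mathbb R}}
\def\bX{{\boldsymbol X}}
\def\Tb{{\mathbf T}}
\def\cA{{\mathcal A}}
\def\cE{{\mathcal E}}
\def\cG{{\mathcal G}}
\def\cH{{\mathcal H}}
\def\cN{{\mathcal N}}
\def\cP{{\mathcal P}}
\def\cQ{{\mathcal Q}}
\def\sign{\operatorname{sign}}
\def\diag{\operatorname{diag}}
\def\ov{\operatorname{ov}}

\begin{document}

\title{\LARGE Minimax Lower Bounds for Kendall's Tau Matrices\\ under Pairwise Mixing Conditions}
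\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han (2016) bounded the entrywise error of the Kendall's tau matrix of a $p$-dimensional time series of length $T$, assuming that each pair of coordinates is mixing. This paper shows that, under this assumption, no estimator improves on the crude spectral rate obtained by bounding the entries one at a time. Over stationary series with a well-conditioned correlation matrix in which every pair of coordinates is an i.i.d.\ Gaussian sequence, the minimax risk in the $s$-sparse spectral norm has order $\min\{1,s\sqrt{\log(ep/s)/T}\}$, for all $2\le s\le p$ and $T\ge2$. In particular, uniform consistency in the spectral norm is possible exactly when $p^2/T\to0$. If every $k$ coordinates form an i.i.d.\ Gaussian sequence, where $2\le k\le s$, $ks^2\le p^{1-\epsilon}$ and $p$ is large, the risk has order $\min\{1,s\sqrt{\log p/(kT)}\}$. Two rates that are suboptimal for independent data turn out to be optimal in the pairwise model: the Bickel--Levina rate for bandable matrices, when $T\le p\le e^T$, and the rate linear in $s$ for a sparse leading eigenvector, when $s^3\le p^{1-\epsilon}$.
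\end{abstract}

\section{Introduction}

Let $\{\bX_t\}_{t\in\Z}$ be a strictly stationary time series in $\R^p$, observed at times $1,\ldots,T$. Its sample Kendall's tau matrix $\hat\Tb$ has unit diagonal and off-diagonal entries
\[
\hat\tau_{jl}:=\binom T2^{-1}\sum_{1\le t<t'\le T}\sign(X_{tj}-X_{t'j})\sign(X_{tl}-X_{t'l}).
\]
Each entry is a U-statistic with a bounded kernel. The target $\Tb$ has unit diagonal, and its entry $\tau_{jl}$ is the mean of this kernel at two independent copies of $\bX_0$.

\cite{han2016} proved an exponential inequality for U-statistics of mixing sequences, and his main application is the bound $\|\hat\Tb-\Tb\|_{\max}=O_P(\sqrt{\log(Tp)/T})$. An attractive feature of this application is that mixing is imposed only on the \emph{bivariate} series $\{(X_{tj},X_{tl})\}_{t\in\Z}$. No mixing coefficient of a vector of growing dimension has to be controlled.

Principal component analysis and related methods, however, need bounds on the spectral norm $\|\cdot\|_2$, or on the largest spectral norm $\|\cdot\|_{2,s}$ of an $s\times s$ principal submatrix. Converting an entrywise bound into these norms costs a factor $p$ or $s$. Under assumptions on the whole vector, much better results are available.
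\begin{itemize}
\item For independent data, the factors become $\sqrt p$ \citep{wegkamp2016,hanliu2017} and, when the sign vector is subgaussian, $\sqrt s$ \citep{hanliu2017,barber2018}.
\item Under weak dependence of the whole vector, \cite{banna2016} and \cite{hanli2020} proved spectral bounds for matrix sums and autocovariance matrices that are close to those for independent data.
\end{itemize}

The next two propositions record the two sides of this gap. Fix $D,\gamma>0$. Let $\cH$ be the class of strictly stationary series in which every bivariate subseries satisfies Assumptions (A1) and (A2) of \cite{han2016} with these constants. That is, for all $n\ge1$ it has $\beta(n)\le D/n$ and $\alpha(n)\le De^{-\gamma n}$, and the bound on $\alpha(n)$ also holds almost surely for the future of any one observation, conditionally on that observation.

\begin{proposition}[\cite{han2016}, Theorem 2.1]\label{prop:han}
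There are $c,C>0$, depending only on $D$ and $\gamma$, such that for every series in $\cH$, all $j\ne l$, all $x\ge0$ and all large $T$,
\[
\P\big(|\hat\tau_{jl}-\tau_{jl}|\ge C/\sqrt T+x\big)\le2\exp\Big(-\frac{cTx^2}{1+x(\log T)(\log\log4T)}\Big).
\]
\end{proposition}

\begin{proposition}[\cite{hanliu2017}, Theorem 3.1]\label{prop:iid}
If $\bX_1,\ldots,\bX_T$ are i.i.d.\ continuous random vectors, $\|\Tb\|_2$ is bounded and $p\log p/T\to0$, then $\|\hat\Tb-\Tb\|_2=O_P(\sqrt{p\log p/T})$.
\end{proposition}

This paper asks whether Han's entrywise bound can be upgraded in the manner of Proposition \ref{prop:iid}, perhaps by changing the estimator. It cannot. The factors $p$ and $s$ are unavoidable even if all the bivariate mixing coefficients are zero. For sparse problems, we also find what is gained by making the assumption for $k$ coordinates at a time: a factor $\sqrt k$.

The difficulty is that the usual source of lower bounds for time series, the i.i.d.\ submodel, is too easy here. We need series whose low-dimensional subseries have exactly the prescribed laws, while the estimation errors of different entries are aligned. We give two constructions. The first changes the joint law of the entries of a Gaussian sample correlation matrix and keeps the law of each entry. The second starts from data with a real signal and adds a small correction that erases the signal from every set of $k$ coordinates.

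Finally, we apply these constructions to bandable matrices and sparse principal components.

\subsection{Notation}
We write $[n]=\{1,\ldots,n\}$ and $a\wedge b=\min\{a,b\}$. The Euclidean norm of a vector $y$ is $|y|$. For a symmetric matrix $M$, let $M_{JJ}$ be the principal submatrix indexed by $J$, and put $\|M\|_{2,s}:=\max_{|J|\le s}\|M_{JJ}\|_2$ and $\|M\|_{\max}:=\max_{j,l}|M_{jl}|$. For finite measures, $P\wedge Q$ is the largest measure below both. For probability measures, its total mass is the \emph{overlap} $\ov(P,Q)$, and $1-\ov(P,Q)$ is the total variation distance. The letters $c,C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Throughout, $T\ge2$.

\section{Main results}

For a class $\cQ$ of stationary series in $\R^p$, define the minimax risk
\[
R_s(\cQ):=\inf_{\tilde\Tb}\sup_{\cQ}\E\|\tilde\Tb-\Tb\|_{2,s},
\]
where the infimum is over all estimators based on $\bX_1,\ldots,\bX_T$.

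\subsection{Main theorem}

We use the following assumptions, in which $k\ge2$ is an integer.
\begin{itemize}
\item {\bf Assumption (B1).} The series is strictly stationary, and $\Sigma$ is a $p\times p$ correlation matrix with all eigenvalues in $[1/2,2]$.
\item {\bf Assumption (B2).} For every $J\subset[p]$ with $|J|\le k$, the subseries $\{(\bX_t)_J\}_{t\in\Z}$ is i.i.d.\ with law $\cN(0,\Sigma_{JJ})$.
\item {\bf Assumption (B3).} The whole vector $\bX_0$ has law $\cN(0,\Sigma)$.
\end{itemize}
Let $\cP_k(\Sigma)$ be the class of series satisfying {\bf(B1)} and {\bf(B2)}, and let $\cG_k(\Sigma)$ be the subclass that also satisfies {\bf(B3)}. Their unions over $\Sigma$ are $\cP_k$ and $\cG_k$. All mixing coefficients of an i.i.d.\ sequence vanish, also conditionally on past observations. Hence $\cG_k\subset\cP_k\subset\cP_2\subset\cH$ for every $D$ and $\gamma$.

\begin{theorem}\label{thm:main}
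For all $2\le s\le p$ and $T\ge2$, with absolute constants,
\[
R_s(\cP_2)\asymp1\wedge s\sqrt{\frac{\log(ep/s)}T}.
\]
The estimator $\hat\Tb$ has risk at most $Cs\sqrt{\log(ep/s)/T}$ on $\cP_2$. The same bound holds on all of $\cH$, with $C$ depending on $D$ and $\gamma$, provided that $T\ge(\log T)^2(\log\log4T)^2\log(ep/s)$.
\end{theorem}

\begin{remark}
For $s=p$, the minimax spectral risk over $\cP_2$ has order $1\wedge(p/\sqrt T)$. Consistency thus needs $T\gg p^2$, whereas $T\gg p\log p$ suffices in Proposition \ref{prop:iid}.
\end{remark}

\begin{remark}\label{rem:phi}
On $\cP_2(\Sigma)$ we have $\tau_{jl}=\varphi(\Sigma_{jl})$, where $\varphi(u):=(2/\pi)\arcsin u$. The lower bounds use only that $\varphi$ is odd and continuous, with $u/2\le\varphi(u)\le u$ on $[0,1]$ and $\varphi(1)=1$. They therefore hold as well for estimating $\Sigma$, and for the Spearman's rho matrix, whose entries are $(6/\pi)\arcsin(\Sigma_{jl}/2)$.
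\end{remark}

\begin{remark}
The least favorable series depend on $T$, and as vector series they are dependent over stretches longer than the sample. Pairwise conditions allow this. Our lower bounds make no claim about series whose full vector is mixing with fixed constants.
\end{remark}

Minimax results for large covariance matrices of time series were given by \cite{chen2013} and \cite{shu2019}. They concern sparse matrices, in regimes where the optimal rate is the one for independent data. Theorem \ref{thm:main} identifies a rate that is polynomially slower, although every single entry can be estimated exactly as well as under independence.

\subsection{Discussions on Assumptions (B2) and (B3)}

One might hope to recover the independent rate by controlling three or four coordinates at a time, or by assuming a jointly Gaussian stationary law. The next theorem shows that, in the sparse regime, $k$ has to be of order $s$.

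\begin{theorem}\label{thm:k}
Fix $\epsilon\in(0,1)$. Suppose that $2\le k\le s$, $ks^2\le p^{1-\epsilon}$ and $p\ge p_0(\epsilon)$. Then, with constants depending only on $\epsilon$,
\[
R_s(\cP_k)\asymp1\wedge s\sqrt{\frac{\log p}{kT}}.
\]
If moreover $s\log p\le k\sqrt T$, the same holds for $R_s(\cG_k)$.
\end{theorem}

The lower bound comes from an example. In it, any $k$ coordinates are independent Gaussian white noises, but the sample is nearly indistinguishable from i.i.d.\ data with a sparse principal component.

\begin{proposition}\label{prop:decoy}
Fix $\epsilon,\eta\in(0,1)$. There are $c_0,p_0>0$, depending only on $\epsilon$ and $\eta$ in part {\rm(a)} and also on $k$ in part {\rm(b)}, with the following property. Let $p\ge p_0$, $k\ge2$, $n\ge1$, and let $\rho>0$ satisfy
\[
n\rho\le c_0\quad\text{and}\quad kT\rho^2\le c_0\log p .
\]
\begin{itemize}
\item[\rm(a)] If $kn^2\le p^{1-\epsilon}$, there is a series in $\cP_k(I)$ for which the law of $(\bX_1,\ldots,\bX_T)$ is within $\eta$, in total variation, of a mixture of the laws
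\[
\cN\big(0,I+\rho(vw^\top+wv^\top)\big)^{\otimes T}.
\]
Here $v,w\in\{-1,0,1\}^p$ have disjoint supports of size $n$. If also $Tn^2\rho^4\le c_0$, the series can be chosen in $\cG_k(I)$.
\item[\rm(b)] If $n^{k+1}\le p^{1-\epsilon}$, there is such a series in $\cP_k(I)$ with $v$ equal to the indicator vector of $[n]$ throughout the mixture. If also $Tn^3\rho^4\le c_0$, it can be chosen in $\cG_k(I)$.
\end{itemize}
\end{proposition}

The rates in Theorem \ref{thm:k} have appeared for independent data as computational barriers. \cite{berthet2013} showed that, under a planted clique hypothesis, polynomial-time tests for a sparse principal component need a signal strength of essentially $s/\sqrt T$. \cite{ding2019} showed that a search over sets of $k$ coordinates succeeds at strength $s\sqrt{\log p/(kT)}$, and gave low-degree evidence that this tradeoff is optimal. Our upper bound passes from $s$ to $k$ coordinates in the same spirit. Our lower bound holds for all estimators and uses no complexity hypothesis.

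\subsection{Applications to high-dimensional statistical inference}

For $\alpha>0$, call $\Tb$ \emph{$\alpha$-bandable} if $\sum_{l:|l-j|>m}|\tau_{jl}|\le m^{-\alpha}$ for all $j$ and all $m\ge1$. For bandable covariance matrices, \cite{bickel2008} derived the rate $(\log p/T)^{\alpha/(2\alpha+2)}$ from an entrywise bound. \cite{cai2010} improved it to $T^{-\alpha/(2\alpha+1)}+\sqrt{\log p/T}$ for independent data. In the pairwise model, the earlier rate is the correct one.

\begin{corollary}\label{cor:band}
Let $4\le T\le p\le e^T$, and let $\cQ$ consist of the series in $\cP_2$ for which $\Tb$ is $\alpha$-bandable. Then $R_p(\cQ)\asymp(\log p/T)^{\alpha/(2\alpha+2)}$, with constants depending only on $\alpha$.
\end{corollary}

Next, let $\Theta(s,\lambda)$ be the set of symmetric matrices whose two largest eigenvalues differ by at least $\lambda$ and whose leading unit eigenvector $\theta$ has at most $s$ nonzero entries. For a fixed gap, the entrywise analysis of rank-based sparse principal components gives the rate $s\sqrt{\log p/T}$ \citep{hanliu2014}. Independent Gaussian data permit $\sqrt{s\log p/T}$ \citep{vu2012}.

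\begin{corollary}\label{cor:pca}
Fix $k\ge2$ and $\epsilon\in(0,1)$. Let $s\ge4$, $s^{k+1}\le p^{1-\epsilon}$, $p\ge p_0(k,\epsilon)$ and $0<\lambda\le1/8$. Then, with constants depending only on $k$ and $\epsilon$,
\[
\inf_{\tilde\theta}\ \sup_{\cP_k:\ \Tb\in\Theta(s,\lambda)}\E\sin\angle(\tilde\theta,\theta)\asymp1\wedge\frac s\lambda\sqrt{\frac{\log p}T}.
\]
If moreover $s^3(\log p)^2\le T$, the same holds with $\cG_k$ in place of $\cP_k$.
\end{corollary}

\section{Proofs}

We use two standard devices. The first is Le Cam's method. Let $d$ be a metric, and let $P_0,P_1,\ldots,P_N$ be laws of the sample whose parameters satisfy $d(\theta_0,\theta_i)\ge\delta$ for $i\ge1$. For any mixture $\bar P$ of $P_1,\ldots,P_N$ and any estimator $\tilde\theta$,
\begin{equation}\label{eq:lecam}
\max_{0\le i\le N}\E_i\,d(\tilde\theta,\theta_i)\ge\frac\delta4\ov(P_0,\bar P).
\end{equation}
This follows from $P_0(B)+\bar P(B^c)\ge\ov(P_0,\bar P)$ for the event $B=\{d(\tilde\theta,\theta_0)\ge\delta/2\}$.

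The second device turns a random array into a stationary series.

\begin{lemma}\label{lem:stat}
Let $P$ be a law on $L\times p$ arrays, where $L\ge T$, and let $\Sigma$ be as in {\bf(B1)}. Suppose that any $k$ columns have the same joint law under $P$ as in an array with i.i.d.\ $\cN(0,\Sigma)$ rows. Let $P\mathsf K$ be the law of a uniformly chosen window of $T$ consecutive rows. Then there is a series in $\cP_k(\Sigma)$ for which the law of $(\bX_1,\ldots,\bX_T)$ is at least $(1-T/L)P\mathsf K$. If each row has law $\cN(0,\Sigma)$ under $P$, the series is in $\cG_k(\Sigma)$.
\end{lemma}

\begin{proof}
Stack a two-sided sequence of independent copies of the array, and shift time by an independent uniform element of $\{0,\ldots,L-1\}$. The result is strictly stationary. Conditionally on the shift, it satisfies {\bf(B2)}, and also {\bf(B3)} if the rows are Gaussian. The times $1,\ldots,T$ fall within one copy with probability $(L-T+1)/L$, and then they form a uniform window of it.
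\end{proof}

From now on, $A$ is the $2n\times2n$ matrix with $A_{jl}=1$ if exactly one of $j,l$ lies in $[n]$, and $A_{jl}=0$ otherwise. Note that $\|A\|_2=n$.

\subsection{Bounding the risk from below}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C_1\ge1$ with the following property. Let $1\le n\le p/2$ and $N:=\lfloor p/(2n)\rfloor$. Suppose that the integer $L$ and the number $\rho$ satisfy
\[
L\ge\max\{2T,\,C_1n^2\log(eN)\}\quad\text{and}\quad0<\rho\le\frac1{50}\sqrt{\frac{\log(eN)}L}.
\]
Let $\Sigma_0$ be block diagonal, with $N$ blocks $I-\rho A$ followed by an identity block. For $i\in[N]$, obtain $\Sigma_i$ by changing the $i$th block to $I+\rho A$. Then there are series in $\cP_2(\Sigma_i)$, $0\le i\le N$, whose samples of length $T$ have laws $P_i$ satisfying
\[
\ov\Big(P_0,\frac1N\sum_{i=1}^NP_i\Big)\ge\frac1{24}.
\]
\end{theorem}

We first describe the idea. In an array with i.i.d.\ rows, each of $n^2$ sample correlations carries fresh information about the sign in $I\pm\rho A$. But the law of a pair of columns is determined by the law of their lengths and the angle between them. We may therefore couple the angles in any way that yields a positive semidefinite matrix. We couple them so that all angles fall into the common part of the two hypotheses at the same time. A whole block is then about as hard to classify as a single pair.

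\begin{proof}
Let $\nu_\pm$ be the law of an $L\times2n$ array with i.i.d.\ $\cN(0,I\pm\rho A)$ rows, and denote the columns by $y_1,\ldots,y_{2n}\in\R^L$. For a pair $f=\{j,l\}$, put
\[
r_j:=|y_j|,\qquad r_f:=(r_j,r_l),\qquad u_f:=\frac{\langle y_j,y_l\rangle}{r_jr_l}.
\]
Call a length $r_j$ \emph{regular} if $L/2\le r_j^2\le2L$. Set $a:=1/(20\sqrt{2n})$ and
\[
\cE:=\{\text{all lengths are regular, and }|u_f|\le a\text{ for all }f\}.
\]
Since $n\rho\le1/(50\sqrt{C_1})$, the matrices $\Sigma_i$ satisfy {\bf(B1)}, and $\rho/a$ is as small as we wish when $C_1$ is large.

{\bf Step I.} We study one angle. Fix $f$ and a regular value of $r_f$, and let $\kappa_f^\pm$ be the conditional law of $u_f$ given $r_f$ under $\nu_\pm$. Let $\kappa$ be the law of one coordinate of a uniform point on the unit sphere of $\R^L$. It is symmetric, and its even moments are at most those of $\cN(0,1/L)$. Hence $1\le\int e^{tu}\kappa(du)\le e^{t^2/(2L)}$. The bivariate normal density gives
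\[
\kappa_f^\pm(du)\propto e^{\pm bu}\kappa(du),\qquad b:=\frac{\rho A_{jl}r_jr_l}{1-\rho^2}\in[0,3\rho L],
\]
with the same normalizing constant for both signs. Therefore $\int e^{tu}\kappa_f^\pm(du)\le e^{(t\pm b)^2/(2L)}$, and Chernoff's bound yields
\begin{equation}\label{eq:angle}
\kappa_f^\pm(|u|>x)\le2e^{-Lx^2/2+bx}\le2e^{-Lx^2/4}\qquad\text{for }x\ge12\rho.
\end{equation}
Integrating this bound, we get, for large $C_1$,
\begin{equation}\label{eq:mean}
\int|u|\,\kappa_f^\pm(du)\le12\rho+\frac4{\sqrt L}\le\frac1{32n}.
\end{equation}
By \eqref{eq:angle}, the interval $|u|\le12\rho+3/\sqrt L$ has $\kappa_f^+$-measure at least $3/4$. On this interval,
\[
\frac{d\kappa_f^+}{d\kappa_f^-}=e^{2bu}\le\exp\big(72L\rho^2+18\rho\sqrt L\big)\le\sqrt{eN}\le2N.
\]
Consequently,
\begin{equation}\label{eq:oneoverlap}
\kappa_f^+\wedge(2N\kappa_f^-)\ \text{ has mass at least }3/4.
\end{equation}

{\bf Step II.} We show that, for large $C_1$ and every regular value of $r_f$,
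\begin{equation}\label{eq:good}
\nu_\pm(\cE^c\mid r_f)\le\frac1{16N}.
\end{equation}
Condition on the two columns $y_j,y_l$. For $i\notin f$, Gaussian regression gives $y_i=\xi_i+\alpha_iy_j+\beta_iy_l$ with $|\alpha_i|+|\beta_i|\le4\rho$. In particular, $|y_i-\xi_i|\le6\rho\sqrt L$. The array $(\xi_i)_{i\notin f}$ is independent of $(y_j,y_l)$. Its rows are i.i.d.\ centered Gaussian vectors whose covariance matrix is entrywise within $\rho+4\rho^2\le2\rho$ of the identity. We apply Bernstein's inequality for subexponential variables and the Gaussian tail bound. Outside an event of probability at most $Cn^2e^{-ca^2L}$, they give, for all $i,i'\notin f$,
\[
\Big|\frac{\langle\xi_i,\xi_{i'}\rangle}L-\mathbf 1(i=i')\Big|\le2\rho+\frac a8,\qquad\frac{|\langle\xi_i,y_j\rangle|}L\le\frac a8,\qquad\frac{|\langle\xi_i,y_l\rangle|}L\le\frac a8.
\]
These inequalities imply $|\langle y_i,y_{i'}\rangle/L-\mathbf 1(i=i')|\le a/8+C\rho\le a/2$ for all $i\notin f$ and $i'\in[2n]$. All lengths are then regular, and $|u_{f'}|\le a$ for every $f'\ne f$. The remaining condition $|u_f|\le a$ is covered by \eqref{eq:angle}. Since $a^2L\ge C_1n\log(eN)/800$, we obtain \eqref{eq:good}. By Chebyshev's inequality, $r_f$ is regular with probability at least $1-16/L$, so we also have $\nu_\pm(\cE)\ge1/2$.

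{\bf Step III.} We extract a common part for each angle. Let $\tilde\kappa_f^\pm$ be the conditional law of $u_f$ given $r_f$ and $\cE$. By \eqref{eq:good}, it arises from $\kappa_f^\pm$ by deleting mass at most $1/(16N)$ and renormalizing. Thus $\tilde\kappa_f^\pm\le2\kappa_f^\pm$. By \eqref{eq:oneoverlap}, the measure $\tilde\kappa_f^+\wedge(2N\tilde\kappa_f^-)$ has mass at least
\[
\frac34-\frac{1+2N}{16N}\ge\frac12.
\]
Normalize it to a probability measure $m_f$. With $\pi_+:=1/2$ and $\pi_-:=1/(4N)$, we have $\tilde\kappa_f^\pm\ge\pi_\pm m_f$. Hence there are probability measures $m_f^\pm$ such that
\begin{equation}\label{eq:split}
\tilde\kappa_f^\pm=\pi_\pm m_f+(1-\pi_\pm)m_f^\pm.
\end{equation}
All these measures depend on the lengths only through $r_f$. They are supported in $[-a,a]$, and they satisfy $m_f\le4\kappa_f^+$ and $m_f^\pm\le4\kappa_f^\pm$. By \eqref{eq:mean}, their means are at most $1/(8n)$ in absolute value. Lemma \ref{lem:corr}, with $d=2n$, therefore applies to each of the three families $(m_f)_f$, $(m_f^+)_f$ and $(m_f^-)_f$.

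{\bf Step IV.} We define new laws $Q_\pm$ of the array. Draw an array from $\nu_\pm$, and keep it if $\cE$ fails. If $\cE$ holds, keep only its vector of lengths $r$, and toss a single coin. With probability $\pi_\pm$, draw a correlation matrix $R$ from Lemma \ref{lem:corr} applied to $(m_f)_f$. Otherwise, draw $R$ using $(m_f^\pm)_f$. Output $OR^{1/2}\diag(r)$, where $O$ is an independent uniformly distributed $L\times2n$ matrix with orthonormal columns. This array has lengths $r$ and cosines $R$.

By \eqref{eq:split}, $(r_f,u_f)$ has the same law under $Q_\pm$ as under $\nu_\pm$. Both laws are invariant under the orthogonal group of $\R^L$, and $(r_f,u_f)$ determines the orbit of $(y_j,y_l)$. Hence every pair of columns has the same law under $Q_\pm$ as under $\nu_\pm$.

Negating the last $n$ columns exchanges $\nu_+$ and $\nu_-$, and it preserves $\cE$ and $r$. The law of $r$ on $\cE$ is therefore the same for both signs. It follows that $Q_\pm\ge\pi_\pm M$ for a single measure $M$, whose mass is $\nu_+(\cE)\ge1/2$.

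{\bf Step V.} We assemble the blocks. Let $Q_0$ be the law of the $L\times p$ array made of $N$ independent blocks with law $Q_-$, followed by independent standard Gaussian columns. Define $Q_i$ by using $Q_+$ in the $i$th block. The density $g:=d(M/2)/dQ_-$ is at most $2N$, and its mean $m$ under $Q_-$ lies in $[1/4,1/2]$. Let $\bar g$ be the average of $g$ over the $N$ blocks. Then
\[
\frac1N\sum_{i=1}^NQ_i\ge\bar g\,Q_0,\qquad\int\bar g\,dQ_0=m,\qquad\int\bar g^2\,dQ_0\le m^2+2m\le3m.
\]
Since $1\wedge x\ge2x/3-x^2/9$ for $x\ge0$, the overlap of $Q_0$ with $N^{-1}\sum_{i\ge1}Q_i$ is at least $m/3\ge1/12$. Finally, apply Lemma \ref{lem:stat} to each $Q_i$. Passing to a random window cannot decrease the overlap, and $1-T/L\ge1/2$. The theorem follows.
\end{proof}

\subsection{Bounding the risk from above}

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $2\le k\le s\le p$.
\begin{itemize}
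\item[\rm(i)] On $\cP_2$, we have $\|I-\Tb\|_2\le1$.
\item[\rm(ii)] On $\cP_2$, we have $\E\|\hat\Tb-\Tb\|_{2,s}\le Cs\sqrt{\log(ep/s)/T}$. Under the condition on $T$ in Theorem \ref{thm:main}, this also holds on $\cH$, with $C$ depending on $D$ and $\gamma$.
\item[\rm(iii)] On $\cP_k$, if $k\log p\le T$, we have $\E\|\hat\Tb-\Tb\|_{2,s}\le Cs\sqrt{\log p/(kT)}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The Taylor coefficients of $\varphi$ are nonnegative and sum to one. So $\Tb$ is a convex combination of entrywise powers of $\Sigma$. By the Schur product theorem, each of these lies between $0$ and $2I$ in the semidefinite order.

(ii) Write $\Delta:=\hat\Tb-\Tb$ and $m:=2\log(ep/s)\ge2$. Bound the spectral norm of a submatrix by its Frobenius norm, and apply H\"older's inequality. This gives $\|\Delta\|_{2,s}\le s^{1-2/m}(\sum_{j,l}|\Delta_{jl}|^m)^{1/m}$, and therefore
\[
\E\|\Delta\|_{2,s}\le s(p/s)^{2/m}\max_{j,l}(\E|\Delta_{jl}|^m)^{1/m}\le es\max_{j,l}(\E|\Delta_{jl}|^m)^{1/m}.
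\]
On $\cP_2$, the inequality $\P(|\Delta_{jl}|\ge x)\le2\exp(-\lfloor T/2\rfloor x^2/2)$ of \cite{hoeffding1963} bounds the last maximum by $C\sqrt{m/T}$. On $\cH$, Proposition \ref{prop:han} bounds it by $C\sqrt{m/T}+Cm(\log T)(\log\log4T)/T$; bounded values of $T$ are absorbed in $C$. The condition on $T$ makes the second term at most a constant times the first.

(iii) Let $v$ be a unit vector supported in a set of size $s$, and let $J$ be a uniformly chosen $k$-subset of this set. Since $\Delta$ has zero diagonal, the average of $v_J^\top\Delta_{JJ}v_J$ equals $\frac{k(k-1)}{s(s-1)}v^\top\Delta v$. The average of $|v_J|^2$ equals $k/s$. Hence
\begin{equation}\label{eq:stok}
\|\Delta\|_{2,s}\le\frac{s-1}{k-1}\|\Delta\|_{2,k}.
\end{equation}
Now fix $J$ with $|J|=k$, a unit vector $v\in\R^J$, and $Z\sim\cN(0,\Sigma_{JJ})$. The variable $v^\top\sign(Z)$ is subgaussian \citep{barber2018}, for the following reason. Write $Z=Z'+Z''$ with independent summands and $Z''\sim\cN(0,I/2)$. Given $Z'$, the signs are independent, and the mean of the $j$th sign is an odd Lipschitz function of $Z'_j$. Hoeffding's lemma and Gaussian concentration then give $\E\exp(tv^\top\sign(Z))\le e^{2t^2}$ for all real $t$.

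By {\bf(B2)} and the representation in Section 5 of \cite{hoeffding1963}, $v^\top\hat\Tb_{JJ}v$ is an average of sample means, each of $\lfloor T/2\rfloor$ independent copies of the subexponential variable $(v^\top\sign(Z))^2$. Jensen's inequality gives $\E\exp(tv^\top\Delta_{JJ}v)\le e^{Ct^2/T}$ for $|t|\le cT$. Take the maximum over all $J$ and over a $1/4$-net of each unit sphere, which involves at most $(9p)^k$ vectors. We obtain $\E\|\Delta\|_{2,k}\le C\sqrt{k\log p/T}$, and \eqref{eq:stok} finishes the proof.
\end{proof}

\subsection{Matching the bounds}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The upper bounds are parts (i) and (ii) of Theorem \ref{thm:upper}. For the lower bound, apply Theorem \ref{thm:lower} with $n=\lfloor s/2\rfloor$, the smallest admissible $L$, and the largest admissible $\rho$. The Kendall matrices of $\Sigma_i$ and $\Sigma_0$ differ by $2\varphi(\rho)A$ in one block. Their distance in $\|\cdot\|_{2,s}$ is therefore at least
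\[
n\rho\ge c\Big(1\wedge n\sqrt{\log(eN)/T}\Big).
\]
We have $n\ge s/3$ and $\log(ep/s)\le\log(2eN)\le2\log(eN)$, so \eqref{eq:lecam} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:k}]
If $s\sqrt{\log p/(kT)}\le1$, then $k\log p\le T$. The upper bound thus follows from parts (i) and (iii) of Theorem \ref{thm:upper}. For the lower bound, apply Proposition \ref{prop:decoy}(a) with $\eta=1/2$, $n=\lfloor s/2\rfloor$ and
\[
\rho=c\Big(\frac1s\wedge\sqrt{\frac{\log p}{kT}}\Big),
\]
where $c=c(\epsilon)$ is small. If $s\log p\le k\sqrt T$, then $Tn^2\rho^4\le c^4$, so the series can be taken in $\cG_k(I)$. Each component of the mixture is the law of a sample from a series in $\cG_k$. Its Kendall matrix is at distance $n\varphi(\rho)\ge n\rho/2$ from $I$ in $\|\cdot\|_{2,s}$. Now use \eqref{eq:lecam}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:band}]
Put $\varrho:=\sqrt{\log p/T}\le1$ and $n:=\lfloor\varrho^{-1/(1+\alpha)}\rfloor$. Replace the entries of $\hat\Tb$ with $|j-l|>n$ by zero. The spectral error of the result is at most its largest absolute row sum of errors, which is at most $2n\|\hat\Tb-\Tb\|_{\max}+n^{-\alpha}$. By Theorem \ref{thm:upper}(ii) with $s=2$, this has mean at most $C\varrho^{\alpha/(1+\alpha)}$.

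For the lower bound, note that $n^2\log p\le T$, so $n\le\sqrt p\le p/2$. The number $N=\lfloor p/(2n)\rfloor$ then satisfies $(\log p)/3\le\log(eN)\le2\log p$. Theorem \ref{thm:lower} applies with $L=\lceil2C_1\rceil T$ and $\rho=c\varrho$, for a small $c\le2^{-\alpha}$. The resulting Kendall matrices vanish for $|j-l|\ge2n$, and their absolute off-diagonal row sums are at most $n\rho\le(2n)^{-\alpha}$. So they are $\alpha$-bandable. The separation in \eqref{eq:lecam} is at least $n\rho\ge(c/2)\varrho^{\alpha/(1+\alpha)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pca}]
Let $\hat\theta$ maximize $x^\top\hat\Tb x$ over $s$-sparse unit vectors $x$. As in \cite{vu2012},
\[
\lambda\sin^2\angle(\hat\theta,\theta)\le\operatorname{tr}\big\{(\Tb-\hat\Tb)(\theta\theta^\top-\hat\theta\hat\theta^\top)\big\}\le2\|\hat\Tb-\Tb\|_{2,2s}\sin\angle(\hat\theta,\theta).
\]
Theorem \ref{thm:upper}(ii) gives the upper bound.

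For the lower bound, let $\{W_t\}$ be the series of Proposition \ref{prop:decoy}(b) with $\eta=1/2$, $n=\lfloor s/2\rfloor\ge2$ and $\rho=c(s^{-1}\wedge\sqrt{\log p/T})$, where $c=c(k,\epsilon)$ is small. If $s^3(\log p)^2\le T$, we can take it in $\cG_k(I)$. Choose $b>0$ with $\varphi(b)=\lambda/(n-1)$, and put
\[
\Sigma_0:=I+b\{vv^\top-\diag(v)\},\qquad\Sigma_w:=\Sigma_0+\frac\rho2(vw^\top+wv^\top).
\]
Since $\|\Sigma_0-I\|_2\le2\lambda\le1/4$, these matrices satisfy {\bf(B1)}. Let $\{Z_t\}$ be an independent i.i.d.\ $\cN(0,\Sigma_0-I/2)$ sequence. Then $\bX_t:=W_t/\sqrt2+Z_t$ defines a series in $\cP_k(\Sigma_0)$, respectively in $\cG_k(\Sigma_0)$. The law of its sample has overlap at least $1/2$ with a mixture of the laws $\cN(0,\Sigma_w)^{\otimes T}$.

Let $\Tb_0$ and $\Tb_w$ be the corresponding Kendall matrices. On the plane with orthonormal basis $v/\sqrt n$, $w/\sqrt n$, the matrix $\Tb_w-I$ acts as
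\[
\begin{pmatrix}\lambda&h\\h&0\end{pmatrix},\qquad h:=n\varphi(\rho/2)\ge\frac{n\rho}4.
\]
On the orthogonal complement it is negative semidefinite. The same description holds for $\Tb_0-I$ with $h=0$. Hence $\Tb_0,\Tb_w\in\Theta(s,\lambda)$, and the angle $\psi\in(0,\pi/4)$ between their leading eigenvectors satisfies $\tan2\psi=2h/\lambda$. Thus $\sin\psi$ is at least a constant times $1\wedge(h/\lambda)$. The sine of the angle is a metric on lines, so \eqref{eq:lecam} applies.
\end{proof}

\appendix

\section{Proof of Proposition \ref{prop:decoy}}

Put $L:=\lceil4T/\eta\rceil$ and $c_1:=5c_0/\eta$. The hypotheses involving $T$ then hold with $(L,c_1)$ in place of $(T,c_0)$. We construct a law on $L\times p$ arrays and apply Lemma \ref{lem:stat}.

For arrays with $L$ rows and any number of columns, let $\mu$ be the law with i.i.d.\ standard normal entries. All densities are taken with respect to $\mu$. Let $\E_J$ be the conditional expectation under $\mu$ given the columns in $J$, and let $\Pi_S:=\sum_{J\subset S}(-1)^{|S\setminus J|}\E_J$ be the Hoeffding projections.

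Call the first $n_0$ columns \emph{fixed} and the others \emph{free}, where $n_0=0$ in part (a) and $n_0=n$ in part (b). For the claims about $\cP_k(I)$, let $\cA$ be the sigma field generated by the fixed columns. For the claims about $\cG_k(I)$, let $\cA$ be generated by the fixed columns together with the absolute values of all entries. Write $\E_\cA$ for the conditional expectation given $\cA$ under $\mu$. It acts on each column separately, so it commutes with every $\E_J$.

\medskip
{\bf Step I.} We truncate the signal. Let $\nu$ be the law of an $L\times2n$ array with i.i.d.\ $\cN(0,I+\rho A)$ rows, and let $\ell$ be its density. Set $\zeta:=\epsilon/4$ in part (a) and $\zeta:=\epsilon/(4k)$ in part (b). Put $K:=p^\zeta$, $m:=3/\zeta$, and
\[
\cE:=\big\{\E_J\ell\le K^{|J|}\text{ for all }J\subset[2n]\text{ with }1\le|J|\le k\big\}.
\]
Choose $c_0$ so small that $m^2c_1\le1$. Each eigenvalue $x$ of $\rho A_{JJ}$ then satisfies $m|x|\le mn\rho\le1/2$. A Gaussian integral and the inequality $\log(1+u)\ge u-u^2$, valid for $|u|\le1/2$, give, for $|J|\le k$,
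\[
\int(\E_J\ell)^m\,d\nu=\prod_x\big\{(1+x)^m(1-mx)\big\}^{-L/2}\le\exp\Big(Lm^2\sum_xx^2\Big)\le\exp\big(Lm^2\rho^2k|J|\big)\le p^{|J|}.
\]
Since $K^m=p^3$ and $2n\le p$, Markov's inequality yields
\begin{equation}\label{eq:trunc}
\nu(\cE^c)\le\sum_{j\ge1}(2n)^jp^{-2j}\le2/p.
\end{equation}

{\bf Step II.} We show that
\begin{equation}\label{eq:abs}
\int(\E_\cA\ell)^2\,d\mu\le e^{2c_1}.
\end{equation}
If $\cA$ is generated by the fixed columns alone, then $\E_\cA\ell=1$. Otherwise, $\E_\cA\ell$ is the average of $\ell$ over independent sign changes of the entries in the free columns, and it factorizes over the rows. The likelihood ratios of $\cN(0,I+\Delta)$ and $\cN(0,I+\Delta')$ with respect to $\cN(0,I)$ have inner product $\det(I-\Delta\Delta')^{-1/2}$ when $\|\Delta\|_2,\|\Delta'\|_2<1$. So each row contributes to \eqref{eq:abs} the factor
\[
\E\det(I-\rho^2A\Lambda A\Lambda)^{-1/2},
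\]
where $\Lambda$ is diagonal, with independent fair signs in the free positions and ones in the fixed positions. Let $S_1$ and $S_2$ be the sums of the first and of the last $n$ diagonal entries of $\Lambda$. The matrix $A\Lambda A\Lambda$ is block diagonal, with two blocks of rank at most one and trace $S_1S_2$. Since $S_2$ is symmetric and independent of $S_1$, the factor equals
\[
\E\frac1{1-\rho^2S_1S_2}=\E\frac1{1-\rho^4S_1^2S_2^2}\le1+2\rho^4\,\E S_1^2\,\E S_2^2.
\]
The product $\E S_1^2\,\E S_2^2$ is $n^2$ in part (a) and $n^3$ in part (b). The additional hypothesis for $\cG_k(I)$ now gives \eqref{eq:abs}.

Next define
\[
\ell':=\frac{\ell\,\mathbf 1_\cE}{\max\{1,\E_\cA\ell\}},\qquad\ell'':=\ell'+1-\E_\cA\ell'.
\]
As $\E_\cA\ell'\le1$, the function $\ell''$ is a probability density with $\ell'\le\ell''\le\ell'+1$. By construction and the definition of $\cE$,
\begin{equation}\label{eq:ell}
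\E_\cA\ell''=1,\qquad\text{and}\qquad0\le\E_J\ell''\le K^{|J|}+1\quad\text{for }|J|\le k.
\end{equation}
Both $\ell$ and $\ell''$ dominate $\ell'$. By \eqref{eq:trunc} and \eqref{eq:abs}, their total variation distance is at most
\begin{equation}\label{eq:tv}
1-\int\ell'\,d\mu\le\nu(\cE^c)+\int(\E_\cA\ell-1)_+\,d\mu\le\frac2p+\sqrt{e^{2c_1}-1}.
\end{equation}

{\bf Step III.} We place the signal at random. Let $N:=\lfloor p/(2n)\rfloor\ge p/(4n)$. Choose disjoint sets $B_1,\ldots,B_{2n}\subset[p]$ with $B_i=\{i\}$ for $i\le n_0$ and $|B_i|=N$ for $i>n_0$. Let $\sigma(i)$ be independent uniform elements of $B_i$. On $L\times p$ arrays, define the density
\[
f(y_1,\ldots,y_p):=\E_\sigma\,\ell''(y_{\sigma(1)},\ldots,y_{\sigma(2n)}),
\]
where $\E_\sigma$ averages over $\sigma$. Then $\E_\cA f=1$.

Let $1\le|S|\le k$. The projection $\Pi_Sf$ vanishes unless $S$ consists of one element from each $B_i$, $i\in J$, for some $J\subset[2n]$. If $J$ contains $j$ free indices, there are $N^j$ such sets $S$. For each of them, \eqref{eq:ell} gives
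\[
\|\Pi_Sf\|_\infty=N^{-j}\|\Pi_J\ell''\|_\infty\le N^{-j}(4K)^{|J|}.
\]
If $j=0$, then $\Pi_Sf=0$, because $\E_\cA\ell''=1$. With $q:=k\log(1+2p)$ and $\omega:=16K^2q$, it follows that
\[
V:=\sum_{1\le|S|\le k}q^{|S|}\|\Pi_Sf\|_\infty^2\le\Big\{1+\sum_{i=1}^{k-1}(n_0\omega)^i\Big\}\sum_{j\ge1}\Big(\frac{8n^2\omega}p\Big)^j.
\]
In part (a), the first factor is one and $8n^2\omega/p\le128p^{-\epsilon/2}\log(1+2p)$. In part (b), for large $p$,
\[
V\le16k\,n^{k+1}\omega^k/p\le16k(16q)^kp^{-\epsilon/2}.
\]
In both cases, $\delta:=18\sqrt V\le\eta/4$ once $p\ge p_0$.

\medskip
{\bf Step IV.} We erase the signal from every $k$ columns. Lemma \ref{lem:complete} gives a function $g$ with $\|g\|_\infty\le\delta/2$ and $\E_Jg=\E_Jf-1$ for $|J|\le k$. For such $J$, we also have $\E_J\E_\cA g=\E_\cA\E_Jg=\E_J\E_\cA f-1=0$. Therefore the function
\[
f^*:=\frac{f+\delta-g+\E_\cA g}{1+\delta}
\]
satisfies
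\[
f^*\ge\frac f{1+\delta},\qquad\E_\cA f^*=1,\qquad\E_Jf^*=1\quad\text{for }|J|\le k.
\]
So $f^*$ is a probability density within $\delta$ of $f$ in total variation, and under $f^*$ any $k$ columns have i.i.d.\ standard normal entries.

Draw an array from $f^*$, multiply each free column by an independent fair sign, and call the resulting law $P$. Any $k$ columns still have i.i.d.\ standard normal entries. Suppose that $\cA$ includes the absolute values. Within one row, the fixed entries and the absolute values then have the same joint law as under $\mu$. Given these, the signs of the free entries are independent and fair. Hence each row has law $\cN(0,I)$.

If $\ell''$ is replaced by $\ell$ in the definition of $f$, the random placement and the random signs produce a mixture of the laws $\cN(0,I+\rho(vw^\top+wv^\top))^{\otimes L}$, with $v$ and $w$ as in the statement. A random window of this mixture is the same mixture with $T$ rows. Apply Lemma \ref{lem:stat} to $P$. By \eqref{eq:tv}, the law of the resulting sample is within
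\[
\frac TL+\delta+\frac2p+\sqrt{e^{2c_1}-1}
\]
of that mixture. Each term is at most $\eta/4$ when $c_0$ is small and $p_0$ is large. \qed

\section{Auxiliary lemmas}

The first lemma builds a random correlation matrix whose entries have given laws.

\begin{lemma}\label{lem:corr}
Let $d\ge2$ and $a:=1/(20\sqrt d)$. For each pair $f\subset[d]$, let $m_f$ be a probability measure on $[-a,a]$ whose mean is at most $1/(4d)$ in absolute value. Then there is a random $d\times d$ correlation matrix whose entry at $f$ has law $m_f$ for every $f$. Its law depends measurably on $(m_f)_f$.
\end{lemma}

\begin{proof}
Let $U$ be symmetric, with zero diagonal and independent entries $U_f\sim m_f$. Then $\|\E U\|_2\le1/4$. For a unit vector $x$, Hoeffding's inequality gives
\[
\P\big(|x^\top(U-\E U)x|>1/4\big)\le2e^{-1/(64a^2)}.
\]
By a union bound over a $1/4$-net of the sphere, the event $B:=\{\|U-\E U\|_2>1/2\}$ has probability $\beta\le2\cdot9^de^{-25d/4}\le d^{-2}$.

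Draw $U'$ from the law of $U$ given $B^c$. Independently, select at most one pair, in such a way that each pair is selected with probability $\beta$. If $f$ is selected, replace the two entries of $U'$ at $f$ by a single draw from the law of $U_f$ given $B$. The entry at $f$ now has law $m_f$, for every $f$. The resulting matrix $U''$ satisfies $\|U''\|_2\le1/4+1/2+2a\le1$, so $I+U''$ is a correlation matrix. Each operation used is measurable in $(m_f)_f$.
\end{proof}

The second lemma serves to make an almost $k$-wise independent law exactly $k$-wise independent. On finite product spaces, this problem was studied by \cite{alon2003}, \cite{alon2007}, \cite{rubinfeld2013} and \cite{odonnell2018}. We follow the plan of \cite{alon2007}, which removes the low-order components and treats small and large values separately. Here a coordinate is a whole path in $\R^L$, so we need a bound that does not depend on the size of the coordinate space. The notation is that of Appendix A.

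\begin{lemma}\label{lem:complete}
Let $2\le k\le p$ and $q:=k\log(1+2p)$. Let $f$ be a probability density with respect to $\mu$ on $L\times p$ arrays, and suppose that $V:=\sum_{1\le|S|\le k}q^{|S|}\|\Pi_Sf\|_\infty^2$ is finite. Then there is a function $g$ with $\|g\|_\infty\le9\sqrt V$ and $\E_Jg=\E_Jf-1$ for all $|J|\le k$.
\end{lemma}

\begin{proof}
Suppose that each bounded function $h_S$ depends only on the columns in $S$ and integrates to zero in each of them. We claim that
\begin{equation}\label{eq:moment}
\Big\|\sum_Sh_S\Big\|_{L^q}^2\le\sum_Sq^{|S|}\|h_S\|_\infty^2.
\end{equation}
We use Proposition 2.1 of \cite{rio2009}: if $q>2$ and $\E(H_1\mid H_0)=0$, then
\[
\|H_0+H_1\|_{L^q}^2\le\|H_0\|_{L^q}^2+(q-1)\|H_1\|_{L^q}^2.
\]
Let $H_1$ collect the terms for which $S$ contains the last column, and let $H_0$ collect the others. Then $H_0$ is a sum of the same type with one column fewer, and so is $H_1$ once the last column is frozen. Induction on the number of columns proves \eqref{eq:moment}.

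Put $g_S:=\Pi_Sf$ for $1\le|S|\le k$ and $g_S:=0$ otherwise, and let $G:=\sum_Sg_S$. Fix $J$ with $|J|\le k$, and freeze the columns in $J$. Then $G=\sum_{S\cap J=\emptyset}h_S$, where the functions $h_S:=\sum_{J'\subset J}g_{S\cup J'}$ are as above. By the Cauchy--Schwarz inequality,
\[
\|h_S\|_\infty^2\le(1+1/q)^{|J|}\sum_{J'\subset J}q^{|J'|}\|g_{S\cup J'}\|_\infty^2.
\]
Since $|J|\le q$, inequality \eqref{eq:moment} gives $\E_J|G|^q\le(eV)^{q/2}$ almost everywhere.

We may assume that $V>0$. Let $t:=e\sqrt{eV}$ and $G_1:=G\,\mathbf 1(|G|>t)$. For $|J|\le k$,
\[
|\E_JG_1|\le t^{1-q}\,\E_J|G|^q\le te^{-q}.
\]
Hence $G_2:=\sum_{|S|\le k}\Pi_SG_1$ satisfies
\[
\|G_2\|_\infty\le te^{-q}\sum_{j=0}^k\binom pj2^j\le te^{-q}(1+2p)^k=t.
\]
For $|J|\le k$ we have $\E_JG_2=\E_JG_1$ and $\E_JG=\E_Jf-1$. The function $g:=G-G_1+G_2$ therefore has the required conditional expectations, and $\|g\|_\infty\le2t\le9\sqrt V$.
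\end{proof}

\end{document}
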